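# Tight Worst-Link Delay Bounds for Planar Wireless Networks Under Physical Interference Below a Constant Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Throughput guarantees under the physical interference model often deteriorate with the link diversity $g(E)$ and the power diversity $\log\rho$. We show that these two parameters determine a limit on delay that no scheduler can avoid. We consider planar networks with path-loss exponent $\kappa>2$, SINR threshold $\sigma>1$ and independent Poisson arrivals at the links. The load is a fraction $\gamma\le\gamma_0$ of the capacity region, where $\gamma_0>0$ is a small constant depending only on $\kappa$ and $\sigma$. For fixed powers with a factor-two margin over noise, the best achievable mean delay of the slowest link is, in the worst case,
$$\Theta\Big(1+\frac{g(E)+\log\rho}{\log(1/\gamma)}\Big).$$
The lower bound holds even for schedulers that know the future. If powers can be adjusted without an upper limit, every link can be given constant delay in every such network. Some constant loss of throughput is necessary: for $\gamma>1/2$, the delay can be linear in the number of links, even with equal lengths and adjustable power. Our policies are centralized, and we do not claim that they run in polynomial time.

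## I. Introduction

A link scheduler should support high arrival rates and deliver packets quickly. Under graph-based interference models the two goals are often compatible. In a disk graph, for example, giving up a constant factor of throughput is enough to make the delay of every link constant, whatever the number and radii of the disks (see Section VIII). Under the physical model, interference accumulates over all transmitters, and much less is known.

Zhou, Li, Liu, Li and Xu [1] connected the two models by mapping links to disks. They approximated the maximum weighted independent set of links (MWISL), and hence the capacity region [2], within $O(g(E))$ for adjustable power and $O(g(E)\log\rho)$ for fixed power. Here $g(E)$ is the logarithm of the ratio of the longest to the shortest link length, and $\rho$ is the ratio of the largest to the smallest power. Better delay was one of their reasons for working with MWISL. They asked whether the dependence on the two parameters can be removed, and they called for results on objectives other than long-term throughput.

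Later work improved the throughput ratio for adjustable power [3], [4]. Other protocols have delays polylogarithmic in the network size, in general with a polylogarithmic loss of throughput [5], [6]. All of these results describe particular algorithms. They leave open whether diversity is an obstacle in the network itself.

We show that it is an obstacle for delay, and we determine its size. The lower bounds come from overlaid tiers of links that exclude one another only in bulk. The upper bounds require more work and use three ideas.

1. Similar links share one queue of sealed *envelopes*. An unopened envelope is a fresh random sample of the traffic, so the scheduler can use it as one of its own random choices.
2. A schedule is assembled from long links to short ones by passing *permits* down a shifted grid. Each link keeps its selection probability exactly, so no loss accumulates over the length scales.
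3. An unused permit moves on to smaller cells. A single reserve of permits therefore serves lightly loaded links at all scales.

Our contributions are listed below. They assume links in the plane, $\kappa>2$, $\sigma>1$ and independent Poisson arrivals at each link. Fixed powers are assumed to have a factor-two margin over noise. The constant $\gamma_0>0$ depends only on $\kappa$ and $\sigma$.

1. For any fixed powers and any load $\gamma\le\gamma_0$, every link can be given mean delay $O(1+(g(E)+\log\rho)/\log(1/\gamma))$. The policy need not know the arrival rates.
2. In the worst case, no policy improves this bound by more than a constant factor. The term $g(E)$ is needed under uniform power, and the term $\log\rho$ is needed when all lengths are equal.
3. With adjustable, unlimited power and load at most $\gamma_0$, every link can be given mean delay $O(1)$. No bound on size, density or diversity is needed.
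4. Suppose that power is proportional to the $a$-th power of link length. At a small enough constant load, depending also on $a$, the worst-case delay is $\Theta(1+g(E))$ for $0\le a<2$ and $O(1)$ for $2<a<\kappa$.
5. For every $\gamma>1/2$ there are networks of $n$ equal links with delay $\Omega(n)$, under both uniform and adjustable power.

These results concern what schedulers can achieve. The constant $\gamma_0$ is very small, and our policies are centralized. They use a decomposition of a rate vector into feasible sets, which we do not show how to compute in polynomial time.

Section II gives the model. Sections III and IV develop the geometric and queueing tools. Section V presents the algorithm, and Section VI derives its delay. Section VII proves the lower bounds. Section VIII treats unknown rates, computation and disk graphs. Section IX discusses earlier work, and Section X concludes.

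**Table I. Summary of notations**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\kappa,\sigma,\xi$ | path-loss exponent, threshold, noise | $h_i,\ u_i$ | level of link $i$, and $3^{h_i}$ |
| $d_i,\ p_i$ | length and power of link $i$ | $P_i,\ S_i$ | nominal power and signal |
| $\Lambda,\ \gamma$ | capacity region, load | $K,\ f$ | number of classes, and $1/(2K)$ |
| $\lambda_i,\ D_i$ | arrival rate, mean delay | $z_\tau,\ Z_\tau$ | point and cell of type $\tau$ |

## II. Models and Preliminaries

### A. Network model

A network is a set $E$ of $n$ links in the Euclidean plane. Link $i$ has sender $s_i$, receiver $t_i$ and length $d_i=d(s_i,t_i)>0$. Fix $\kappa>2$, $\sigma>1$ and $\xi\ge0$. A set $F\subseteq E$ is *feasible* under powers $p$ if
$$p_id_i^{-\kappa}\ \ge\ \sigma\Big(\xi+\sum_{j\in F\setminus\{i\}}p_j\,d(s_j,t_i)^{-\kappa}\Big)\qquad\text{for all }i\in F .$$
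The reference loss is absorbed into the powers, and the path gain is not capped. Since $\sigma>1$, links of a feasible set share no node.

With *fixed power*, the $p_i$ are given. As in [1], we assume a margin over noise, namely
$$p_id_i^{-\kappa}\ge2\sigma\xi. \tag{1}$$
With *adjustable power*, the scheduler chooses arbitrary positive powers in each slot. A set is then feasible if it is feasible under some powers.

The link diversity is $g(E)=\log(\max d_i/\min d_i)$. The power diversity is $\log\rho$, where $\rho=\max p_i/\min p_i$. Logarithms are binary unless a base is shown.

### B. Problem definition

In slot $T$, link $i$ receives $Y_i(T)$ packets for $t_i$. These numbers are independent Poisson variables with means $\lambda_i$. A policy activates a feasible set $F(T)$. The queues start empty and satisfy
$$Q_i(T+1)=\big(Q_i(T)-\mathbf 1[i\in F(T)]\big)^++Y_i(T).$$

The capacity region $\Lambda$ is the convex hull of the indicator vectors of the feasible sets [2]. The *load* is at most $\gamma$ if $\lambda\in\gamma\Lambda$. Following Little's law, the *mean delay* of a link with $\lambda_i>0$ is
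$$D_i=\frac1{\lambda_i}\limsup_{T\to\infty}\frac1T\sum_{T'=1}^{T}\mathbb E\,Q_i(T').$$
Note that $D_i\ge1$. We seek the smallest possible value of $\max_iD_i$ at load $\gamma$.

We use the following form of signal strengthening.

**Lemma 1** ([7]). *Let $a_{ji}\ge0$ satisfy $\sum_{j\in F\setminus\{i\}}a_{ji}\le\alpha$ for all $i\in F$. For every integer $r\ge1$, the set $F$ can be split into $r^2$ parts, possibly empty, within which these sums are at most $2\alpha/r$.*

*Proof.* Scan $F$ in any order. Put each $i$ into the one of $r$ parts whose present members contribute least to its sum. Then split each part in the same way, scanning in reverse order. In a final part, the earlier members contribute at most $\alpha/r$, and so do the later members. ∎

## III. Properties of Bounded Configurations

### A. Levels and classes

Fix an exponent $b$ with $2<b<\kappa$. Unless stated otherwise, $b=(2+\kappa)/2$. Put
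$$\varepsilon=10^{-5\kappa},\qquad \delta=30^{-2\kappa},\qquad\text{so that }105^\kappa\varepsilon\le\delta .$$
Section V determines a constant $\alpha_0\ge1$ that depends only on $\kappa$ and $b$. Let $\Gamma\ge2$ be a parameter in the fixed case, and let $\Gamma=1$ in the adjustable case. Put $\beta=(2\sigma\alpha_0\Gamma)^{1/\kappa}$.

The *level* of link $i$ is $h_i=\lceil\log_3(\beta d_i)\rceil$, and we write $u_i=3^{h_i}$. The geometric estimates after Lemma 2 use only $d_i\le u_i$, so the choice of $\alpha_0$ is not circular.

With fixed power, link $i$ has *class* $k_i=\lceil\log_\Gamma(p_iu_i^{-b})\rceil$ and *nominal power* $P_i=\Gamma^{k_i}u_i^b$. Thus $p_i\le P_i\le\Gamma p_i$. With adjustable power, all links have class $0$. Let $K$ be the number of classes that occur.

**Definition 1.** A *configuration* is a set $F$ of links with powers $P_i>0$. In the fixed case these must be the nominal powers. Put $S_i=P_iu_i^{-\kappa}$. The configuration is *$\alpha$-bounded* if
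$$\sum_{j\in F\setminus\{i\}}P_j\,d(s_j,t_i)^{-\kappa}\le\alpha S_i\qquad\text{for all }i\in F.$$

**Lemma 2.** *The links of an $\alpha_0$-bounded configuration form a feasible set. Every feasible set splits into $B=O(\Gamma^4)$ configurations that are $\varepsilon$-bounded.*

*Proof.* In the adjustable case take $p=P$, scaled up by a common factor so that (1) holds. In an $\alpha_0$-bounded configuration, the true interference at $t_i$ is at most
$$\alpha_0\Gamma p_i(\beta d_i)^{-\kappa}=p_id_i^{-\kappa}/(2\sigma).$$
Together with (1), this gives feasibility.

Conversely, $u_i<3\beta d_i$, so a feasible set is $\Gamma(3\beta)^\kappa$-bounded. This quantity is $O(\Gamma^2)$, and Lemma 1 applies. ∎

Let $c\in F$. Call $j\in F$ *near* $c$ if $h_j>h_c$ and $d(s_j,t_c)\le52u_j$. The *near list* $j_1,j_2,\dots$ of $(c,F)$ consists of these links in a fixed order of nondecreasing level.

**Lemma 3.** *Let $F$ be $\varepsilon$-bounded.*

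*(a) For distinct $i,j\in F$, we have $d(s_j,t_i)>100\min(u_i,u_j)$.*

*(b) The near list of $(c,F)$ satisfies $S_{j_v}\le\delta^vS_c$.*

*Proof.* (a) Multiplying the constraints of $i$ and $j$ gives $d(s_j,t_i)\,d(s_i,t_j)\ge10^{10}u_iu_j$. The two distances differ by at most $u_i+u_j$. If one were at most $100\min(u_i,u_j)$, the other would be at most $102\max(u_i,u_j)$, a contradiction.

(b) Put $j_0=c$. The triangle inequality through $t_c$ gives $d(s_{j_v},t_{j_{v-1}})\le105u_{j_v}$. The constraint of $j_{v-1}$ then gives $105^{-\kappa}S_{j_v}\le\varepsilon S_{j_{v-1}}$. ∎

### B. Types and shifted grids

The *type* $\tau(i)$ of link $i$ consists of its level, its class, and the point $z_\tau$ of $u_i\mathbb Z^2$ nearest to $s_i$. Ties are broken in a fixed way. Both endpoints of $i$ are within $2u_i$ of $z_\tau$. We identify a type with its set of links.

Let $H=1+\max h_i$ and $w_h=9\cdot3^h$. Choose $\omega$ uniformly in $[0,w_H)^2$. For $h\le H$, the *cells* of level $h$ are the half-open squares of the grid $\omega+w_h\mathbb Z^2$. Each cell has nine subcells. Put $\omega_h=\omega\bmod w_h$, which determines all grids of level at most $h$.

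A type $\tau$ of level $h$ is *retained* if $z_\tau$ lies in the central half-open square of side $3^h$ of its level-$(h+1)$ cell. Its links are then also called retained. Let $Z_\tau$ be the level-$h$ cell containing $z_\tau$, and write $Z_i=Z_{\tau(i)}$. The definitions give the following facts.

- Retention has probability $1/729$ and is determined by $\omega_{h+1}$.
- If $\tau$ is retained, then $Z_\tau$ is a middle subcell, and $z_\tau$ is at distance at least $4\cdot3^h$ from its boundary.
- If $\tau$ is retained, then $Z_\tau$ contains all endpoints of links of $\tau$. Its diameter is less than $13\cdot3^h$.
- Each cell belongs to at most one retained type of each class.

For a point $z$, let $X_h(z)$ be its distance to the level-$h$ grid lines, divided by $w_h$. Put $J_h(z)=X_h(z)^{-1/2}\ge1$.

**Lemma 4.** *Fix $z$ and $h<h'\le H$. On the event that the level-$h$ cell of $z$ is a middle subcell, $\mathbb E[J_{h'}(z)\mid\omega_{h+1}]\le14$.*

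The proof is in the Appendix.

Let $F$ be $\varepsilon$-bounded. By Lemma 3(a), its retained links have distinct cells, so containment of cells arranges them in a forest. The *parent* of $c$ is the retained link of $F$ with the smallest cell strictly containing $Z_c$. A retained link without a parent is a *root*. Roots have disjoint cells, and so do the children of any one link.

**Lemma 5.** *The parent of $c$ is near $c$. The children of $j$ have total power at most $\delta P_j$.*

*Proof.* A child $c$ of $j$ has $d(s_j,t_c)\le13u_j$ and $d(s_c,t_j)\le13u_j$. The first bound shows that $j$ is near $c$. The second, with the constraint of $j$, gives $\sum_cP_c\le13^\kappa\varepsilon P_j$. ∎

## IV. Bridging Queues and Independent Samples

This section applies to any partition of the links into types. Each type keeps one first-in-first-out queue of envelopes. Every arriving packet is put into its own envelope. The policy also adds an independent Poisson stream of *blank* envelopes. Envelopes that arrive in the same slot are ordered at random.

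Let $e_\tau$ be the total envelope rate of type $\tau$. By Poisson splitting, the contents of successive envelopes are independent of one another and of the arrival counts. Their common law $\nu_\tau$ gives probability $\lambda_i/e_\tau$ to link $i\in\tau$.

In each slot, a *blind* policy *offers service* to some types, one after another and at most once each. An offer opens and removes the first envelope of that type, if there is one. The policy learns contents only by opening envelopes. It must deliver every packet it finds in the same slot. Its *history* consists of the arrival counts, its own random choices and the opened contents from earlier slots.

**Lemma 6.** *Suppose that, given the history, a blind policy offers service to $\tau$ in slot $T$ with probability at least $2e_\tau$. This may fail on a set of bad histories whose probability is exponentially small in $T$. Then $D_i\le2/e_\tau$ for all $i\in\tau$ with $\lambda_i>0$.*

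*Proof.* No decision depends on an unopened envelope. Given everything the policy has seen, the waiting contents are therefore independent with laws $\nu_\tau$. Write $e=e_\tau$, and let $N(T)$ be the number of waiting envelopes of type $\tau$. Then $\mathbb EQ_i(T)=(\lambda_i/e)\,\mathbb EN(T)$.

Thin the offers to obtain an indicator $O(T)$ with conditional mean $2e$ on good histories and $0$ on bad ones. If $Y(T)$ envelopes arrive, then $N(T+1)\le(N(T)-O(T))^++Y(T)$. Squaring and taking expectations gives
$$\mathbb EN(T+1)^2\le\mathbb EN(T)^2+3e+e^2-2e\,\mathbb EN(T)+4e\,\mathbb E[N(T)\mathbf 1_{\rm bad}].$$
Since $\mathbb EN(T)^2=O(T^2)$, the last term tends to zero by the Cauchy–Schwarz inequality. Sum over $T$ and use $e\le1/2$. The upper limit of the time average of $\mathbb EN(T)$ is then at most $(3+e)/2\le2$. ∎

## V. The Scheduling Algorithm

### A. Permits

Assume for now that $\lambda$ is known and that
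$$6000B\,\lambda\in\Lambda. \tag{2}$$
Put
$$y_i=3000\lambda_i,\qquad y_\tau=\sum_{i\in\tau}y_i,\qquad f=\frac1{2K}.$$
Choose a random feasible set with marginals $6000B\lambda$, and then choose one of its $B$ parts from Lemma 2 uniformly. This gives a finitely supported distribution $\Pi$ on $\varepsilon$-bounded configurations, with $\Pr_\Pi[i\in F]=2y_i$.

Give every type blank envelopes at rate $f/3000$. Then
$$e_\tau=\frac{f+y_\tau}{3000},\qquad \nu_\tau(i)=\frac{y_i}{f+y_\tau},\qquad\nu_\tau(\text{blank})=\frac f{f+y_\tau}.$$

A *permit* $U$ consists of a cell $Z(U)$, a class and a power $P(U)$. If its level is $h$, put $S(U)=P(U)3^{-\kappa h}$. Permits are issued in groups, either at the start of a slot or when an earlier permit is processed. Members of a group are *siblings*.

For $z\in Z(U)$, define
$$\varphi(U,z)=\sum_{U'\text{ sibling of }U,\ U'\ne U}\frac{2P(U')}{d(z,Z(U'))^{\kappa}}\ +\ \frac{P_j}{d(z,s_j)^{\kappa}} .$$
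The last term is present only if $U$ was issued on placing a link $j$ in Step 3(b) below. Let $\Phi(U,z)$ be the sum of $\varphi(\cdot,z)$ over $U$ and all its ancestors. We call $U$ *safe* for $\tau$ if
$$\Phi(U,z_\tau)\le\alpha_1S(U).$$
The constant $\alpha_1$ is chosen in Lemma 10, and we set $\alpha_0=2^\kappa\alpha_1+1$. Safety is known as soon as $U$ is issued.

> **Algorithm 1: Scheduling one slot**
>
> 1. Draw the shift $\omega$.
> 2. With probability $1/2$, draw $F$ from $\Pi$ and issue the permit $(Z_c,k_c,P_c)$ for every root $c$ of $F$. Otherwise, draw one of the $K$ classes $k$ uniformly and issue a *free* permit $(Z,k,\Gamma^k3^{bH})$ for every cell $Z$ of level $H$.
> 3. For $h=H,H-1,\dots,\min h_i$, process each permit $U$ of level $h$ as follows.
>    - (a) If a retained type $\tau$ has the cell and class of $U$, then $\tau$ is *visited*. If $U$ is safe for $\tau$, offer service to $\tau$. If this visit opens no envelope, draw a dummy content from $\nu_\tau$.
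>    - (b) If the content, real or dummy, is a link $j$, *place* $j$ with power $P(U)$. Draw $F$ from $\Pi$ conditioned on $j\in F$, and scale its powers so that $P_j=P(U)$. Issue $(Z_c,k_c,P_c)$ for every child $c$ of $j$ in $F$.
>    - (c) If the content is blank, or no type was visited, issue *free* permits for the nine subcells of $Z(U)$. They have the class of $U$ and power $3^{-b}P(U)$.
> 4. Transmit the packets found in opened envelopes.

In the fixed case, every permit of class $k$ and level $h$ has power $\Gamma^k3^{bh}$. Links are therefore placed with their nominal powers, and the scaling factor in Step 3(b) is $1$. Step 4 uses the true powers $p_i$. In the adjustable case, Step 4 uses the placed powers, scaled up as in Lemma 2.

Siblings have disjoint cells, and a permit's descendants have smaller cells inside its own. Each cell thus receives at most one permit, and each type is visited at most once.

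Real and dummy contents have the same law. Given any history, the run is therefore distributed as if every visit drew an independent sample from $\nu_\tau$. We analyze it in this form.

**Lemma 7.** *Fix $\omega$.*

*(a) Each cell of a processed level receives a free permit of a given class with probability $f$.*

*(b) For each $F$ in the support of $\Pi$ and each retained $c\in F$, a permit is issued for $c$ from $F$ with probability $\Pi(F)/2$.*

*(c) Each retained type $\tau$ is visited with probability $f+y_\tau$. Each retained link $j$ is placed with probability $y_j$.*

*Proof.* We use downward induction on the level. At level $H$, (a) holds by Step 2, and there are no types.

Consider a cell at a level where the lemma holds, and fix a class. If no retained type has this cell and class, the cell can receive only a free permit of that class, which it passes on. If a retained type $\tau$ does, the subcells receive free permits with probability $(f+y_\tau)\nu_\tau(\text{blank})=f$. This gives (a) at the next level.

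If $c$ is a root of $F$, then (b) holds by Step 2. Otherwise $c$ has a unique parent $j$, of higher level. The probability in (b) is then $y_j\cdot\Pi(F)/(2y_j)$.

Summing (b) over $c\in\tau$ and $F\ni c$, and adding (a), gives $f+y_\tau$. Multiplying by $\nu_\tau(j)$ gives $y_j$. ∎

### B. Feasibility

**Lemma 8.** *Whatever contents are drawn, the links placed from safe permits form an $\alpha_0$-bounded configuration.*

*Proof.* Let the *yield* of $U$ be the set of links placed from $U$ or its descendants. The yield lies in $Z(U)$. Its total power is at most $2P(U)$, by upward induction. Indeed, in Step 3(c) it is at most $9\cdot2\cdot3^{-b}P(U)$, and $b>2$. In Step 3(b) it is at most $(1+2\delta)P(U)$, by Lemma 5.

Let $i\in\tau$ be placed from a safe permit $U$. Every other placed link is of one of three kinds:

1. it is in the yield of a sibling of $U$, or of a sibling of an ancestor of $U$;
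2. it was placed from an ancestor of $U$;
3. it is in the yield of a permit issued on placing $i$.

Cells of the first kind are disjoint from $Z_\tau$. A link $j$ of the second kind has a child $c$ with $Z_\tau\subseteq Z_c$. Lemma 3(a) gives $d(s_j,t_c)>100u_c$, so $s_j\notin Z_c$. All senders of the first two kinds are therefore at least $4u_i$ from $z_\tau$. Their interference at $z_\tau$ is at most $\Phi(U,z_\tau)$. Since $d(z_\tau,t_i)\le2u_i$, their interference at $t_i$ is at most $2^\kappa\alpha_1S_i$.

For a child $c$ of $i$, Lemma 3(a) shows that all of $Z_c$ is at least $d(s_c,t_i)/2$ from $t_i$. The third kind thus contributes at most
$$2^{\kappa+1}\sum_cP_c\,d(s_c,t_i)^{-\kappa}\le2^{\kappa+1}\varepsilon S_i\le S_i .$$
The total is at most $\alpha_0S_i$. ∎

By Lemmas 2 and 8, every packet found is delivered. Algorithm 1 is therefore a blind policy.

### C. The probability of a safe visit

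We first bound a single term of $\Phi$. Below, $C$ and $C_1$ depend only on $\kappa$.

**Lemma 9.** *Let $U$ have level $h$, and let $z\in Z(U)$. If $U$ is free, then $\varphi(U,z)\le CS(U)X_h(z)^{-\kappa}$. If $U$ is issued for $c$ from $F$, with near list $j_1,j_2,\dots$, then*
$$\varphi(U,z)\le CS(U)\Big(X_h(z)^{-\kappa}+\sum_{v\ge1}\delta^vX_{h_{j_v}}(z)^{-\kappa}\Big).$$

*Proof.* The siblings of a free permit have its level and power. The eight adjacent cells are at distance at least $w_hX_h(z)$ from $z$. For $r\ge2$, the $r$-th ring has $8r$ cells, at distance at least $(r-1)w_h$. The sum over rings converges because $\kappa>2$.

Now let $U$ be issued for $c$, so that $S(U)=S_c$. If $c$ has a parent $j$, Lemma 3(a) gives $d(z,s_j)\ge d(s_j,t_c)/2$. The term of $j$ is then at most $2^\kappa\varepsilon S_c$.

Consider a sibling issued for $c'$, and put $h'=\max(h,h_{c'})$. The cells $Z_c$ and $Z_{c'}$ are disjoint, and the larger has level $h'$. Hence
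$$d(z,Z_{c'})\ge9\cdot3^{h'}X_{h'}(z),\qquad d(z,Z_{c'})\ge d(s_{c'},t_c)-26\cdot3^{h'}. \tag{3}$$

Suppose that $c'$ is not near $c$. If $d(s_{c'},t_c)>52\cdot3^{h'}$, use the second bound in (3). Otherwise $h'=h$, and we use the first. In both cases
$$d(z,Z_{c'})\ge X_h(z)\,d(s_{c'},t_c)/6 .$$
Since $F$ is $\varepsilon$-bounded, these siblings contribute at most $2\cdot6^\kappa\varepsilon S_cX_h(z)^{-\kappa}$ in total.

If $c'=j_v$, the first bound in (3) limits its term to $2S_{j_v}X_{h_{j_v}}(z)^{-\kappa}$. Lemma 3(b) completes the proof. ∎

The next lemma is the main estimate. Its difficulty is that the ancestors of a permit depend on the shift, and they might favor levels at which a grid line is very close. We handle this by revealing the shift from low levels to high levels.

**Lemma 10.** *There is a constant $\alpha_1$, depending only on $\kappa$ and $b$, such that each type $\tau$ is offered service with probability at least $(f+y_\tau)/1458$.*

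*Proof.* Fix a point $z$ and write $J_h=J_h(z)$. For a permit whose cell contains $z$, put
$$\Psi(U)=\big(\Phi(U,z)/S(U)\big)^{1/(2\kappa)} .$$
Let $U_\tau$ be the permit that visits $\tau$, if there is one. When $\tau$ is retained and $z\in Z_\tau$, define
$$\psi_\tau(\omega)=\mathbb E[\Psi(U_\tau)\mid\omega,\ \tau\text{ is visited}].$$
We prove, by downward induction on the level $h$ of $\tau$, that for a constant $A$,
$$\mathbb E[\psi_\tau\mid\omega_{h+1}]\le AJ_h\qquad\text{whenever $\tau$ is retained and }z\in Z_\tau. \tag{4}$$

*Step 1: tracing a permit back.* Follow $U_\tau$ backwards through applications of Step 3(c) for as long as possible. We reach either an initial free permit or a permit issued for some $c$ from some $F$. In the second case, call $(c,F)$ the *source* of $U_\tau$.

Each application of Step 3(c) multiplies $S$ by $3^{\kappa-b}$. Put $\theta=3^{-(\kappa-b)/(2\kappa)}<1$. The function $x^{1/(2\kappa)}$ is subadditive, and $\delta^{1/(2\kappa)}=1/30$. Lemma 9 therefore gives
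$$\Psi(U_\tau)\le C_1\sum_{h'=h}^H\theta^{h'-h}J_{h'}+\sum_{v\ge1}30^{-v}\Big(C_1J_{h_{j_v}}+I_v\,\Psi(U_{\tau(j_v)})\Big). \tag{5}$$
The second sum runs over the near list of the source, and it is absent if there is no source. The indicator $I_v$ equals $1$ if $j_v$ is the parent of $c$ in $F$. The term containing $I_v$ accounts for all earlier ancestors. Here we used that the parent is on the near list (Lemma 5) and that $S_{j_v}\le\delta^vS_c$.

*Step 2: the law of the source.* Suppose that $c\in F$ is retained, has the class of $\tau$, and satisfies $Z_\tau\subseteq Z_c$. Given $\omega$ and a visit to $\tau$, Lemma 7 shows that the source is $(c,F)$ with probability
$$W(c,F)=\frac{\Pi(F)}{2(f+y_\tau)}\prod_{\tau'}\frac f{f+y_{\tau'}} .$$
The product runs over the retained types $\tau'$ of this class with $Z_\tau\subsetneq Z_{\tau'}\subseteq Z_c$. For all other pairs put $W(c,F)=0$. We record three facts.

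- For every $\omega$ under consideration, $\sum_{c,F}W(c,F)\le1$.
- The near list of $(c,F)$ does not depend on $\omega$.
- $W(c,F)$ is determined by $\omega_{h_c+1}$, and $I_v$ is determined by $\omega_{h_{j_v}+1}$.

Fix $\omega$, and suppose that $c$ has parent $j$ in $F$. The source is $(c,F)$ exactly when $\tau(j)$ is visited, its content is $j$, the configuration drawn there is $F$, and the types $\tau'$ above draw blanks. The visit to $\tau(j)$ and the value $\Psi(U_{\tau(j)})$ are determined before these draws and are independent of them. The conditional mean of $\Psi(U_{\tau(j)})$, given this source, is therefore $\psi_{\tau(j)}$. Hence (5) gives
$$\psi_\tau\le C_1\sum_{h'=h}^H\theta^{h'-h}J_{h'}+\sum_{c,F}W(c,F)\sum_{v\ge1}30^{-v}\Big(C_1J_{h_{j_v}}+I_v\,\psi_{\tau(j_v)}\Big). \tag{6}$$

*Step 3: averaging over the shift.* Take the expectation of (6) given $\omega_{h+1}$. By Lemma 4, the first sum contributes at most $C_1(J_h+14/(1-\theta))$.

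For a term of the second sum, first condition on $\omega_{h_{j_v}+1}$. This fixes $W(c,F)$ and $I_v$. If both are nonzero, then $\tau(j_v)$ is retained and its cell contains $z$. By induction we may replace $I_v\psi_{\tau(j_v)}$ by $AJ_{h_{j_v}}$.

Next condition only on $\omega_{h_c+1}$, which still fixes $W(c,F)$. If $W(c,F)>0$, then $Z_c$ is a middle subcell containing $z$. Since $h_{j_v}>h_c$, Lemma 4 lets us replace $J_{h_{j_v}}$ by $14$. Both conditionings refine $\omega_{h+1}$. Using $\sum W\le1$ and $\sum_v30^{-v}\le1/29$, we obtain
$$\mathbb E[\psi_\tau\mid\omega_{h+1}]\le C_1J_h+\frac{14C_1}{1-\theta}+\frac{14}{29}(C_1+A).$$
As $J_h\ge1$, this proves (4) with $A=31C_1/(1-\theta)$. At the highest level of a type, all relevant near lists are empty, so the same calculation starts the induction.

*Step 4: conclusion.* Take $z=z_\tau$. If $\tau$ is retained, then $X_h(z)\ge4/9$ and $J_h\le3/2$. The visit probability is $f+y_\tau$ for every retaining shift. Thus (4) gives $\mathbb E[\Psi(U_\tau)\mid\tau\text{ is visited}]\le3A/2$.

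Set $\alpha_1=(3A)^{2\kappa}$. By Markov's inequality, a visit is safe with probability at least $1/2$. A visit occurs with probability $(f+y_\tau)/729$. ∎

## VI. Delay With Adjustable and Fixed Transmission Power

Lemma 10 gives an offer probability of at least $2e_\tau$, and $e_\tau\ge1/(6000K)$. By Lemma 6, whenever (2) holds,
$$D_i\le12000\,K\qquad\text{for every link with }\lambda_i>0. \tag{7}$$

**Theorem 1.** *There is $\gamma_0=\gamma_0(\kappa,\sigma)>0$ such that, in every planar network with adjustable power and for every $\lambda\in\gamma_0\Lambda$, Algorithm 1 gives $\max_iD_i\le12000$.*

*Proof.* Here $K=1$ and $B$ is a constant. Take $\gamma_0\le1/(6000B)$ and apply (7). ∎

For fixed powers, let $\rho_b$ be the ratio of the largest to the smallest value of $p_i/d_i^{\,b}$.

**Theorem 2.** *Let $2<b<\kappa$. There is $\gamma_0=\gamma_0(\kappa,\sigma,b)\in(0,1/2)$ with the following property. In every planar network with fixed powers satisfying (1), for every $\gamma\le\gamma_0$ and $\lambda\in\gamma\Lambda$, Algorithm 1 with a suitable $\Gamma$ gives*
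$$\max_iD_i=O\Big(1+\frac{\log\rho_b}{\log(1/\gamma)}\Big)\quad\text{and hence}\quad\max_iD_i=O\Big(1+\frac{g(E)+\log\rho}{\log(1/\gamma)}\Big).$$
*The implied constants depend only on $\kappa$, $\sigma$ and $b$.*

*Proof.* By Lemma 2, there is a constant $\gamma_0\in(0,1/2)$ such that $1/(6000B)\ge\gamma_0(2/\Gamma)^4$ for all $\Gamma\ge2$. Choose $\Gamma=2(\gamma_0/\gamma)^{1/4}$. Then (2) holds, and $\log\Gamma=\Omega(\log(1/\gamma))$.

The numbers $p_iu_i^{-b}$ vary by a factor of at most $3^b\rho_b$. Hence $K\le2+\log_\Gamma(3^b\rho_b)$, and (7) gives the first bound. The second follows from $\log\rho_b\le\log\rho+b\,g(E)$. ∎

A power assignment is length-monotone and sub-linear if $p_i$ is nondecreasing in $d_i$ and $p_i/d_i^\kappa$ is nonincreasing. In that case $\log\rho\le\kappa g(E)$, so the bound becomes $O(1+g(E)/\log(1/\gamma))$.

## VII. Lower Bounds

In this section a policy may know all future arrivals and use unlimited computation. All three constructions rest on one observation. If a group of links receives packets more often than it can be active, its packets must wait for one another.

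**Lemma 11.** *Partition the links into blocks, with nonnegative weights that sum to $1$. Suppose that the blocks meeting any feasible set have total weight at most $\chi$, and that each block has total arrival rate $\mu>\chi$. Put $\zeta=1-\chi/\mu$. Then every policy has*
$$\max_iD_i\ge\frac\zeta2\Big\lfloor\frac\zeta{8\mu}\Big\rfloor .$$

*Proof.* Put $r=\lfloor\zeta/(8\mu)\rfloor$, and assume $r\ge1$. Call a packet *isolated* if no other packet reaches its block within $r$ slots of its arrival. In each slot, a block receives an isolated packet with probability at least
$$\mu e^{-\mu(2r+1)}\ge\mu(1-3\zeta/8).$$
Call a packet *prompt* if it is served within $r$ slots after its arrival. A block serves at most one prompt isolated packet in any slot, and it does so only if it meets the active set.

Average over the blocks with the given weights. In the first $T$ slots, at most $\chi T$ prompt isolated packets are served. Among isolated packets arriving by slot $T-r$, the expected number that are not prompt is thus at least
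$$\mu(1-3\zeta/8)(T-r)-\chi T .$$
Each of them stays in its queue for at least $r$ of the first $T$ slots. The weighted long-run backlog is therefore at least $5\zeta\mu r/8$. It is also at most $\mu\max_iD_i$. ∎

**Theorem 3.** *Let $0<\gamma\le1$, $g\ge0$ and $\rho\ge1$.*

*(a) Fix $0\le a<2$. There is a planar network with $g(E)\le g$ and powers proportional to $d_i^{\,a}$, and a vector $\lambda\in\gamma\Lambda$, for which every policy has $\max_iD_i=\Omega(1+g/\log(2/\gamma))$.*

*(b) There is a planar network with equal link lengths and power ratio at most $\rho$, and a vector $\lambda\in\gamma\Lambda$, for which every policy has $\max_iD_i=\Omega(1+\log\rho/\log(2/\gamma))$.*

*Both networks have fixed powers satisfying (1). The implied constants depend only on $\kappa$, $\sigma$ and $a$.*

*Proof.* Choose a constant $q\ge4$ with
$$\sum_{x\in\mathbb Z^2\setminus\{0\}}(q|x|-1)^{-\kappa}\le\frac1{2\sigma}.$$
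This is possible because $\kappa>2$. We scale all powers up so that (1) holds. Links of equal power and equal length $d$ are then feasible if their senders are distinct points of a square lattice of spacing $qd$.

Put $m=\lceil2/\sqrt\gamma\rceil$, so that $4\le m^2\gamma\le9$. To build a *block* in a square $Z$ of side $s$, cut $Z$ into $m^2$ equal squares. At the center of each, put the sender of a horizontal link of length $s/(qm)$. If a link $i$ of this block belongs to a feasible set $F$, its SINR constraint gives
$$\sum_{j\in F\setminus\{i\},\ s_j\in Z}p_j\le(2qm)^\kappa p_i. \tag{8}$$

(a) Put $M=\lceil(2qm)^{\kappa/(2-a)}\rceil$ and $L=1+\lfloor g/\log M\rfloor$. For $\ell=0,\dots,L-1$, cut the unit square into squares of side $M^{-\ell}$ and build a block in each. These blocks form *tier* $\ell$. The link diversity is $(L-1)\log M\le g$. Each tier is feasible, so the vector with all $\lambda_i=\gamma/L$ lies in $\gamma\Lambda$.

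Fix a feasible set, and call a square *active* if its block meets that set. Let $Z$ be active through link $i$. Let $Z'\subsetneq Z$ be active through link $j$, and suppose it lies $v\ge1$ tiers below $Z$. Then
$$\frac{\operatorname{area}Z'}{\operatorname{area}Z}=M^{-2v}\le M^{-(2-a)}\,\frac{p_j}{p_i}.$$
By (8), the areas of all active squares strictly inside $Z$ sum to at most the area of $Z$. The maximal active squares have disjoint interiors. Hence the areas of all active squares sum to at most $2$.

Give each block the area of its square, divided by $L$, as its weight. Lemma 11 applies with $\chi=2/L$, $\mu=m^2\gamma/L\le9/L$ and $\zeta\ge1/2$. It gives
$$\max_iD_i\ge\tfrac14\lfloor L/144\rfloor .$$
The claim follows because $\log M=O(\log(2/\gamma))$ and $D_i\ge1$.

(b) Put $M=2(2qm)^\kappa$ and $L=1+\lfloor\log\rho/\log M\rfloor$. Build $L$ blocks in the same unit square, and give block $\ell$ a power proportional to $M^\ell$. The copies may be translated slightly to make their nodes distinct. Each block is feasible, and by (8) no feasible set meets two blocks. Take $\lambda_i=\gamma/L$ and equal weights. Lemma 11 gives the same bound in terms of $L$. ∎

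Let $D^*(\gamma,g,\rho)$ be the supremum of the best achievable $\max_iD_i$. The supremum is over planar fixed-power networks that satisfy (1), have link diversity at most $g$ and have power ratio at most $\rho$, and over $\lambda\in\gamma\Lambda$. Theorem 2 and Theorem 3 with $a=0$ give the tradeoff.

**Corollary 1.** *Uniformly over $\gamma\le\gamma_0(\kappa,\sigma)$, $g\ge0$ and $\rho\ge1$,*
$$D^*(\gamma,g,\rho)=\Theta\Big(1+\frac{g+\log\rho}{\log(1/\gamma)}\Big).$$

Thus, in the worst case, constant delay at all links forces the load down to $2^{-\Omega(g+\log\rho)}$.

**Corollary 2.** *Consider planar networks with powers proportional to $d_i^{\,a}$ that satisfy (1), at a constant load that is small enough in terms of $\kappa$, $\sigma$ and $a$. The worst-case optimal value of $\max_iD_i$ is $\Theta(1+g(E))$ if $0\le a<2$, and $O(1)$ if $2<a<\kappa$.*

*Proof.* For $a<2$, use Theorems 2 and 3(a). For $2<a<\kappa$, use Theorem 2 with $b=a$, so that $\rho_b=1$. ∎

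For example, the mean power assignment has $a=\kappa/2$. It falls in the first case when $\kappa<4$ and in the second when $\kappa>4$.

Finally, the upper bounds cannot be extended to the whole capacity region.

**Theorem 4.** *Fix $\gamma\in(1/2,1]$. For every even $n\ge4$ there is a planar network of $n$ unit-length links, and a vector $\lambda\in\gamma\Lambda$, for which every policy has $\max_iD_i=\Omega(n)$. This holds under a suitable uniform power and under adjustable power.*

*Proof.* Take $n$ equally spaced rays from the origin. On each ray, put a sender at radius $x$ and its receiver at radius $x+1$. For two links at angle $\vartheta$, both cross distances equal
$$d(\vartheta)=\big(x^2+(x+1)^2-2x(x+1)\cos\vartheta\big)^{1/2}.$$
This is strictly increasing on $[0,\pi]$, and $d(\pi)=2x+1$. Choose $x$ slightly above $(\sigma^{1/\kappa}-1)/2$, so that
$$d(\pi-2\pi/n)^\kappa<\sigma<d(\pi)^\kappa .$$

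Opposite links are feasible together under a large enough common power. For any other pair, the product of the two SINR values is less than $\sigma^2$, whatever the powers. Use the opposite pairs as blocks of equal weight, and put $\lambda_i=2\gamma/n$. Lemma 11 applies with $\chi=2/n$, $\mu=4\gamma/n$ and $\zeta=1-1/(2\gamma)$. ∎

## VIII. Improving the Policy and Comparing Models

### A. Unknown arrival rates

**Theorem 5.** *With $\gamma_0$ halved, the bounds of Theorems 1 and 2 are achieved by a policy that depends on the network and on $\gamma$, but not on $\lambda$.*

*Proof.* Choose the parameters for load $2\gamma$, so that $2\lambda$ satisfies (2). The types and the blank rates do not depend on $\lambda$. Let $\hat\nu_\tau$ be the empirical law of the envelopes of type $\tau$ opened so far. For $i\in\tau$, put
$$\hat\lambda_i=\frac{f\,\hat\nu_\tau(i)}{3000\,\hat\nu_\tau(\text{blank})} .$$

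In each slot, with probability $0.01$, offer service to a single uniformly chosen type. Otherwise run Algorithm 1 for $\hat\lambda$, with dummy contents drawn from $\hat\nu$. Stay idle instead if $\hat\lambda$ is undefined or violates (2). If a link with $\hat\lambda_j=0$ is placed, issue no permits for it. Lemma 8 holds for arbitrary contents, so this policy is blind.

Suppose that every $\hat\nu_\tau$ is close enough to $\nu_\tau$. Links of rate zero have estimate zero, so $\hat\lambda\le2\lambda$ and $\hat\lambda$ satisfies (2). The run can be coupled with one in which all contents follow $\hat\nu$. The coupling fails with probability at most the sum of the total variation distances between $\hat\nu_\tau$ and $\nu_\tau$. Since $0.99/1458>1/1500$, Lemma 10 gives every type an offer probability of at least $2e_\tau$.

The single-type offers open a number of envelopes of each type that is linear in $T$, except with exponentially small probability. These are the first envelopes of an i.i.d. sequence. By Hoeffding's inequality and a union bound over sample sizes, the estimates are close enough except with probability exponentially small in $T$. Lemma 6 now gives (7). ∎

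The learning time may depend on the network and on $\lambda$. It does not affect the long-run means $D_i$.

### B. Computation

Permits whose cells contain no sender can be discarded. They have no yield, and discarding them only decreases $\Phi$. Given $\Pi$, a slot then takes a number of arithmetic operations polynomial in $n$, $g(E)$ and the support size of $\Pi$. By Carathéodory's theorem, this support size can be at most $(n+1)B$.

Finding $\Pi$ is a fractional scheduling problem, and for known rates it is solved only once. An approximate solution can be used. Its approximation ratio divides the admissible load and leaves (7) unchanged.

### C. Comparison with disk graphs

The dependence on $g(E)$ has no counterpart in the disk model to which [1] reduces.

**Proposition 1.** *Let links correspond to closed disks of arbitrary radii, and let a set be feasible when its disks are pairwise disjoint. For every $\lambda\in\Lambda/40$, some policy has $\max_iD_i\le8$.*

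*Proof.* Make each link its own type, and add blanks to bring its envelope rate to $1/4$. Scan the disks by decreasing radius. Offer service to a link unless a packet has already been found on an intersecting disk.

A disk meets at most five pairwise disjoint disks that are at least as large as itself. The earlier neighbors of a link therefore have total rate at most $5/40$. An envelope of link $j$ holds a packet with probability $4\lambda_j$, so service is refused with probability at most $1/2$. Lemma 6 applies. ∎

## IX. Related Works

Tassiulas and Ephremides [2] characterized the capacity region and proved maximum weight scheduling throughput-optimal. Under physical interference, Halldórsson and Mitra [8] gave a constant-factor MWISL approximation for linear power. Zhou et al. [1] obtained the diversity-dependent ratios that prompted this paper.

For power control, Halldórsson and Tonoyan [3] constructed conflict graphs that lose a factor $O(\log^*\Delta)$, where $\Delta=2^{g(E)}$. They showed that this loss is necessary within their axioms for conflict graphs. The argument of Proposition 1, applied to their graphs, gives constant delay at load $\Omega(1/\log^*\Delta)$. Theorem 1 reaches constant load, although without their polynomial running time. They also identified the favorable behavior of power exponents strictly between the dimension and $\kappa$ [4]. Our choice of $b$ follows that observation.

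The closest work on dynamic traffic is by Kesselheim [5] and by Ásgeirsson, Halldórsson and Mitra [6]. The former obtains polylogarithmic latency, with throughput ratios between a constant and $O(\log^2n)$ depending on the setting. The latter obtains efficiency $\Omega(1/\log^2n)$ for length-monotone sub-linear powers, using periods of $O(\log^2 n)$ slots. Both give distributed protocols, and [5] also handles routes with several hops. Our policies have neither feature.

Delay bounds independent of network size are known in several graph-based settings [9], [10], [11]. Shah, Tse and Tsitsiklis [12] proved computational hardness of low-delay scheduling in general networks. Bouman, Borst and van Leeuwaarden [13] proved delay lower bounds for random-access schemes, including on complete multipartite conflict graphs. That conflict pattern also appears in Theorems 3(b) and 4. Our lower bounds are unconditional and cover all policies. We know of no earlier matching delay bounds in terms of link and power diversity.

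Several of our tools have earlier sources. Lemma 1 is from [7], and Lemma 3(a) is the standard separation argument of [14]. Shifted nested grids are familiar from geometric approximation schemes [15], [16]. Deciding whether to inspect a random element before seeing it is the viewpoint of stochastic probing and online contention resolution [17], [18]. The ordering in Proposition 1 is the usual inductive independence argument [19].

## X. Conclusion

For planar networks with Poisson traffic and load below a small constant, we determined the worst-case delay of the slowest link up to constant factors. With fixed powers that have a margin over noise, it is $\Theta(1+(g(E)+\log\rho)/\log(1/\gamma))$. With unlimited adjustable power, it is constant. Thus no improvement in MWISL approximation can remove diversity from the joint guarantee on throughput and delay, whereas power control does remove it.

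Several questions remain. We do not know the largest load at which delay can be bounded by diversity alone; it lies between $\gamma_0$ and $1/2$. Theorem 3(a) concerns the slowest link and does not settle the delay averaged over all packets under uniform power. We have also not treated distributed implementation, routes with several hops, or general metric spaces.

## Appendix

### A. Proof of Lemma 4

Put $r=3^{h'-h-1}$. Given $\omega_{h+1}$, the level-$(h+1)$ cell of $z$ has a uniformly random position among the $r\times r$ such cells in its level-$h'$ cell. By hypothesis, $z$ is at least $w_{h+1}/3$ from each side of its level-$(h+1)$ cell.

Fix one side of the level-$h'$ cell. The distance from $z$ to this side, divided by $w_{h'}$, is at least $(N-2/3)/r\ge N/(3r)$, where $N$ is uniform on $\{1,\dots,r\}$. Summing over the four sides gives
$$\mathbb E[J_{h'}(z)\mid\omega_{h+1}]\le\frac4r\sum_{N=1}^r\sqrt{\frac{3r}N}\le8\sqrt3<14 .\qquad∎$$
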